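\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof for adaptive Tikhonov EKI]
{A short convergence proof for stochastic ensemble Kalman inversion
with adaptive Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ensemble Kalman inversion (EKI) solves inverse problems by evolving a system
of interacting particles. Weissmann, Chada, Schillings and Tong studied its
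stochastic, Tikhonov regularized form for linear problems, with time-varying
covariances and variance inflation of order $t^{-\alpha}$. They showed that
the smallest mean square distance to the moving Tikhonov minimizer up to time
$t$ has expectation $\mathcal O(t^{-(1-\alpha)})$. We give a short proof of
this theorem in which the motion of the minimizer plays no role. It consists
of one application of It\^o's formula, to the ensemble average of the loss.
The argument needs fewer hypotheses and yields a bound with an explicit
constant, valid at all times.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a linear inverse problem one wishes to reconstruct a parameter
$u\in\R^{d_u}$ from data
\begin{equation}\label{eq:inv}
y=Au+\eta,\qquad \eta\sim\mathcal N(0,\Gamma),
\end{equation}
where $A\in\R^{K\times d_u}$ is known. A stable reconstruction is obtained by
minimizing the Tikhonov functional
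\begin{equation}\label{eq:tik}
\calI(u)=\tfrac12\|y-Au\|_\Gamma^2+\tfrac12\|u\|_{C_0}^2 .
\end{equation}
Here $\Gamma$ and $C_0$ are symmetric positive definite, $|\cdot|$ is the
Euclidean norm, and $\|v\|_\Gamma=|\Gamma^{-1/2}v|$. Tikhonov ensemble Kalman
inversion (TEKI) carries out this minimization with particles that are coupled
through their sample covariance. Good weights $\Gamma$ and $C_0$ are seldom
known beforehand, so it is attractive to learn them while the particles
evolve. The functional and its minimizer then depend on time.

Weissmann, Chada, Schillings and Tong \cite[Theorem~2.6]{WCST} proved that
stochastic TEKI with variance inflation still converges in this situation.
This note gives a simpler proof of their theorem. We first recall the work on
which it draws.

\subsection{Literature overview}
EKI was formulated for general inverse problems in \cite{ILS13}, its
continuous-time analysis was begun in \cite{SS17}, and the Tikhonov term was
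added in \cite{CST20}. For the stochastic system with a fixed covariance,
Bl\"omker, Schillings, Wacker and Weissmann \cite{BSWW19} established
well-posedness and, for exact data, convergence under variance inflation.
Their convergence proof uses the mean square residual as Lyapunov function.
The proof in \cite[Appendix~A]{WCST}, which is the only one we know for the
time-varying theorem, keeps this function and therefore has to control the
velocity of the minimizer. We retain one step from these two papers: the
observation that the drift due to the sample covariance dominates the It\^o
correction.

Our other ingredients also have precedents. The ensemble average of the loss
is the Lyapunov function in Weissmann's analysis of deterministic TEKI with
fixed regularization \cite{W22}. Energies built from a time-dependent
regularized objective appear in the study of stochastic gradient descent
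\cite{KWD25}. Discounting a nonnegative process to remove a summable rate of
growth is the device of Robbins and Siegmund \cite{RS71}. No result of these
papers is used as an input below.

\subsection{Contributions of this work}
The squared residual equals twice the loss minus twice its minimum value. Our
observation is that one should not subtract the minimum. The gradient and the
Hessian are the same either way, and hence so is the dissipation. But the loss
itself is \emph{linear} in the inverse covariances, so a bound on their
relative growth is at once a bound on its relative growth. This has the
following consequences.
\begin{itemize}
\item We prove \cite[Theorem~2.6]{WCST} without differentiating the minimizer,
without a preliminary moment bound, and without waiting for the inflation to
dominate the learning rate.
\item Only a lower bound on the inverse covariances and a one-sided bound on
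their derivative are required. The covariances may depend on the past of the
ensemble.
\item The estimate is explicit and non-asymptotic. It also gives the rate
$o(t^{-(1-\alpha)})$, both in mean and almost surely.
\end{itemize}

Section~\ref{sec:TEKI} describes the particle system and states the theorem.
Section~\ref{sec:adapt} discusses admissible regularization parameters and
compares the two proofs, and Section~\ref{sec:conc} concludes. The complete
proof is in Appendix~\ref{app:proof}.

\section{Stochastic Tikhonov ensemble Kalman inversion}\label{sec:TEKI}

We work in the setting of \cite[Section~2.4]{WCST} and keep its notation.

\subsection{Linear setting with variance inflation}
Fix the data $y\in\R^K$; how they were generated is irrelevant here. Given
symmetric positive definite noise and regularization covariances $\Gamma_t$
and $C_t$, put
\[
z=\begin{bmatrix}y\\0\end{bmatrix},\quad
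F=\begin{bmatrix}A\\I\end{bmatrix},\quad
\Sigma_t=\begin{bmatrix}\Gamma_t&0\\0&C_t\end{bmatrix},\quad
\calI_t(u)=\tfrac12\langle z-Fu,\Sigma_t^{-1}(z-Fu)\rangle .
\]
The loss $\calI_t$ is quadratic with positive definite Hessian
$H_t=F^\top\Sigma_t^{-1}F$. If $u_t^\ast$ denotes its minimizer, then
\begin{equation}\label{eq:quad}
\nabla\calI_t(u)=H_t(u-u_t^\ast),\qquad
\calI_t(u)=\calI_t(u_t^\ast)+\tfrac12|\Sigma_t^{-1/2}F(u-u_t^\ast)|^2 .
\end{equation}
An ensemble $u=(u^{(j)})_{j=1}^J$ has sample mean and sample covariance
\[
\bar u=\frac1J\sum_{j=1}^J u^{(j)},\qquad
C(u)=\frac1J\sum_{j=1}^J(u^{(j)}-\bar u)(u^{(j)}-\bar u)^\top .
\]
Let $\alpha,c>0$ and $b_t=1/(t^\alpha+c)$. Let $B\in\R^{d_u\times d_u}$ be
strictly positive definite, say $\langle v,Bv\rangle\ge\lambda_B|v|^2$ with
$\lambda_B>0$. As in \cite{WCST}, the ensemble $(u_t)_{t\ge0}$ is a strong
solution of
\begin{equation}\label{eq:sde}
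du_t^{(j)}=\big(C(u_t)+b_tB\big)F^\top\Sigma_t^{-1}(z-Fu_t^{(j)})\,dt
+C(u_t)F^\top\Sigma_t^{-1/2}\,dW_t^{(j)},
\end{equation}
where $W^{(1)},\dots,W^{(J)}$ are independent Brownian motions in $\R^{K+d_u}$
with respect to a filtration $(\cF_t)$. Note that
$F^\top\Sigma_t^{-1}(z-Fu)=-\nabla\calI_t(u)$. The quantities of interest are
the residuals and their mean square,
\[
\tilde r_t^{(j)}=\Sigma_t^{-1/2}F(u_t^{(j)}-u_t^\ast),\qquad
V_t=\frac1J\sum_{j=1}^J|\tilde r_t^{(j)}|^2 .
\]

\subsection{Convergence for time-varying $\Sigma_t$}
We impose the following on the learning process.

\begin{assumption}\label{ass:main}
The path $t\mapsto\Sigma_t^{-1}$ is locally absolutely continuous, with
derivative $\Psi_t$. There are constants $\sigma_{\min}>0$ and $\kappa<\infty$
and a rate $\varepsilon_t\ge0$ such that, for almost every $t$,
\begin{equation}\label{eq:ass}
\Sigma_t^{-1}\succeq\sigma_{\min}I,\qquad
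\Psi_t\preceq\varepsilon_t\Sigma_t^{-1},\qquad
\int_0^\infty\varepsilon_s\,ds\le\kappa .
\end{equation}
The processes $\Sigma_t$ and $\varepsilon_t$ may be deterministic. More
generally they may be progressively measurable, provided that the above holds
almost surely and $\E\|y\|_{\Gamma_0}^2<\infty$.
\end{assumption}

This is weaker than \cite[Assumption~2.5]{WCST}. There the learning process is
deterministic and satisfies, with $\beta>1$ and $R>0$,
\[
\Sigma_t^{-1}\succeq\sigma_{\min}I,\qquad
-\frac{\Sigma_t^{-1}}{t^\beta+R}\preceq\Psi_t\preceq
\frac{\Sigma_t^{-1}}{t^\beta+R},\qquad
\int_0^\infty\|\Psi_s\|\,ds\le\kappa_1,
\]
together with an eigenvalue condition on
$\Sigma_t^{-1/2}FBF^\top\Sigma_t^{-1/2}$. Thus \eqref{eq:ass} holds with
$\varepsilon_t=1/(t^\beta+R)$, and the next statement contains
\cite[Theorem~2.6]{WCST}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\alpha>0$, and let $(u_t)$ solve
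\eqref{eq:sde} from an $\cF_0$-measurable ensemble with $\E V_0<\infty$. Then
\begin{equation}\label{eq:energy}
\E\int_0^\infty\frac{V_s}{s^\alpha+c}\,ds\le
D:=\frac{e^\kappa}{2\lambda_B\sigma_{\min}}\,
\E\big[V_0+\|y\|_{\Gamma_0}^2\big].
\end{equation}
Consequently, for every $t>0$,
\begin{equation}\label{eq:rate}
\E\bigg[\min_{s\le t}\frac1J\sum_{j=1}^J|\tilde r_s^{(j)}|^2\bigg]
\le\frac1t\int_0^t\E V_s\,ds\le D\,\frac{t^\alpha+c}{t},
\end{equation}
and the right-hand side is $\mathcal O(t^{-(1-\alpha)})$ as $t\to\infty$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

As with stochastic gradient descent \cite{SGD21}, a finite weighted integral
gives slightly more.

\begin{corollary}\label{cor:little}
In the setting of Theorem~\ref{thm:main}, $t^{1-\alpha}\min_{s\le t}V_s\to0$
almost surely and in $L^1$ as $t\to\infty$.
\end{corollary}

\begin{proof}
For $t\ge1$ we have
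$t^{1-\alpha}\min_{s\le t}V_s\le2(1+c)\int_{t/2}^t b_sV_s\,ds$. By
\eqref{eq:energy}, the right-hand side tends to zero in both senses.
\end{proof}

\section{Adapting the regularization parameter}\label{sec:adapt}

\subsection{A scalar parameter}
Take $\Gamma_t=\Gamma$ and $C_t=\lambda_t^{-1}C_0$, where $\Gamma$ and $C_0$
are fixed and $\lambda_t$ is adapted and locally absolutely continuous, with
$\lambda_0=1$. Then $\Psi_t=\diag(0,\dot\lambda_tC_0^{-1})$, and we may choose
$\varepsilon_t=\max(\dot\lambda_t,0)/\lambda_t$. So Assumption~\ref{ass:main}
holds whenever $\lambda_t$ is bounded below by a positive constant and the
total upward variation of $\log\lambda_t$ is bounded by a constant. This
includes every monotone rule with values in a fixed compact subinterval of
$(0,\infty)$, however slowly it settles.

\subsection{Comparison}
The proof in \cite{WCST} applies It\^o's formula to $V_t$, which depends on
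$u_t^\ast$. Besides handling the It\^o correction, it then has to
\begin{enumerate}
\item[(i)] compute $\frac{d}{dt}u_t^\ast$ and bound it by a multiple of
$\|\Psi_t\|$;
\item[(ii)] estimate the cross term between this velocity and the residuals;
\item[(iii)] derive a uniform moment bound by a first integration, and insert
it into the cross term before integrating again;
\item[(iv)] choose a time $t_0$ after which the inflation absorbs the remaining
term containing $\Psi_t$.
\end{enumerate}
None of these steps occurs in Appendix~\ref{app:proof}. The time dependence of
$\Sigma_t$ produces a single term, which an integrating factor removes. The
minimizer enters only through the identities \eqref{eq:quad} at a fixed time,
and the rates $b_t$ and $\varepsilon_t$ are never compared.

\section{Conclusion}\label{sec:conc}

Convergence of stochastic TEKI with time-varying covariances follows from one
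energy inequality: the discounted average loss is nonnegative, and it
dissipates a multiple of $b_tV_t$. Linearity of the forward map is used for
the gradient form of the drift and for the bound on the It\^o correction. We
have not treated nonlinear maps, and we make no claim that the three discrete
learning schemes of \cite[Section~3]{WCST} satisfy an analogue of
Assumption~\ref{ass:main}. Its one-sided form may make that question easier
to study.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
Consider the average loss
\[
L_t=\frac1J\sum_{j=1}^J\calI_t(u_t^{(j)})\ge0 .
\]
We abbreviate $P=C(u_t)$, $H=H_t$ and
$g_j=\nabla\calI_t(u_t^{(j)})=H(u_t^{(j)}-u_t^\ast)$. By \eqref{eq:sde},
particle $j$ has drift $-(P+b_tB)g_j$ and quadratic covariation $PHP\,dt$.
Since $L_t$ is a polynomial in the particles and in the finite variation
process $\Sigma_t^{-1}$, It\^o's formula gives $dL_t=a_t\,dt+dM_t$, where $M$
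is a continuous local martingale and
\begin{equation}\label{eq:ito}
\begin{split}
a_t={}&\frac1{2J}\sum_{j=1}^J
\big\langle z-Fu_t^{(j)},\Psi_t(z-Fu_t^{(j)})\big\rangle\\
&+\Big[\frac12\tr(HPHP)-\frac1J\sum_{j=1}^J\langle g_j,Pg_j\rangle\Big]
-\frac{b_t}J\sum_{j=1}^J\langle g_j,Bg_j\rangle .
\end{split}
\end{equation}

The first term is at most $\varepsilon_tL_t$ by \eqref{eq:ass}.

The bracket is nonpositive. Indeed, $HPH$ is the sample covariance of
$g_1,\dots,g_J$, so $0\preceq HPH\preceq\frac1J\sum_jg_jg_j^\top$. Taking the
trace against $P\succeq0$ gives
$0\le\tr(HPHP)\le\frac1J\sum_j\langle g_j,Pg_j\rangle$.

For the last term, $H\succeq\sigma_{\min}F^\top F\succeq\sigma_{\min}I$, and
hence, with $\mu=\lambda_B\sigma_{\min}$,
\[
\langle g_j,Bg_j\rangle\ge\lambda_B|g_j|^2
\ge\mu\langle g_j,H^{-1}g_j\rangle=\mu|\tilde r_t^{(j)}|^2 .
\]

Altogether $a_t\le\varepsilon_tL_t-\mu b_tV_t$. With the integrating factor
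$w_t=\exp(-\int_0^t\varepsilon_s\,ds)$, which lies in $[e^{-\kappa},1]$, the
product rule yields
\begin{equation}\label{eq:super}
w_tL_t+\mu e^{-\kappa}\int_0^tb_sV_s\,ds\le L_0+\int_0^tw_s\,dM_s .
\end{equation}
Choose bounded stopping times $\tau_n\uparrow\infty$ that localize the
stochastic integral, so that it has mean zero at each $\tau_n$. Evaluate
\eqref{eq:super} at $\tau_n$, drop the nonnegative first term and take
expectations. Monotone convergence gives
\[
\mu e^{-\kappa}\,\E\int_0^\infty b_sV_s\,ds\le\E L_0 .
\]
By \eqref{eq:quad},
$2L_0=V_0+2\calI_0(u_0^\ast)\le V_0+2\calI_0(0)=V_0+\|y\|_{\Gamma_0}^2$, which
proves \eqref{eq:energy}. Finally, \eqref{eq:rate} follows because the minimum
of the continuous path $V$ on $[0,t]$ is at most its average, and
$s^\alpha+c\le t^\alpha+c$ for $s\le t$.
\end{proof}

\begin{remark}
Like \cite[Theorem~2.6]{WCST}, Theorem~\ref{thm:main} concerns a given
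solution. For deterministic $\Sigma_t$ the same inequality shows that one
exists. The coefficients of \eqref{eq:sde} are polynomial in $u$ and continuous
in $t$, so there is a unique strong solution up to an explosion time. Since
$\calI_t(u)\ge\frac12\sigma_{\min}|u|^2$, the ensemble is bounded before
$\rho_n=\inf\{t:L_t\ge n\}$. Stopping \eqref{eq:super} at $t\wedge\rho_n$ gives
$\mathbb P(\rho_n\le t)\le e^\kappa\E L_0/n$, which rules out explosion.
\end{remark}

\begin{thebibliography}{9}

\bibitem{BSWW19}
D.~Bl\"omker, C.~Schillings, P.~Wacker and S.~Weissmann.
Well posedness and convergence analysis of the ensemble Kalman inversion.
\emph{Inverse Problems} 35 (2019). arXiv:1810.08463.

\bibitem{CST20}
N.~K. Chada, A.~M. Stuart and X.~T. Tong.
Tikhonov regularization within ensemble Kalman inversion.
\emph{SIAM J. Numer. Anal.} 58 (2020). arXiv:1901.10382.

\bibitem{ILS13}
M.~A. Iglesias, K.~J.~H. Law and A.~M. Stuart.
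Ensemble Kalman methods for inverse problems.
\emph{Inverse Problems} 29 (2013), 045001.

\bibitem{KWD25}
S.~Kassing, S.~Weissmann and L.~D\"oring.
Controlling the flow: stability and convergence for stochastic gradient
descent with decaying regularization. arXiv:2505.11434, 2025.

\bibitem{RS71}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}, Academic Press,
1971, 233--257.

\bibitem{SS17}
C.~Schillings and A.~M. Stuart.
Analysis of the ensemble Kalman filter for inverse problems.
\emph{SIAM J. Numer. Anal.} 55 (2017), 1264--1290.

\bibitem{SGD21}
O.~Sebbouh, R.~M. Gower and A.~Defazio.
Almost sure convergence rates for stochastic gradient descent and stochastic
heavy ball. In \emph{Conference on Learning Theory}, 2021. arXiv:2006.07867.

\bibitem{W22}
S.~Weissmann.
Gradient flow structure and convergence analysis of the ensemble Kalman
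inversion for nonlinear forward models.
\emph{Inverse Problems} 38 (2022). arXiv:2203.17117.

\bibitem{WCST}
S.~Weissmann, N.~K. Chada, C.~Schillings and X.~T. Tong.
Adaptive Tikhonov strategies for stochastic ensemble Kalman inversion.
\emph{Inverse Problems} 38 (2022). Numbering refers to arXiv:2110.09142
(October 2021).

\end{thebibliography}

\end{document}
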